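# Identifying Ground Metric and Correspondence for Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric cost with zero diagonal is determined by its entropic optimal transport (OT) plan, provided that one knows which target point corresponds to which source point. We ask whether the plan also determines this correspondence. On compact spaces it does, for all continuous symmetric costs that vanish on the diagonal and are positive off it. We then find all solutions of the form $d(x,Ty)^p/p$, where the complete Riemannian metric, the exponent $p$ and the homeomorphism $T$ are all unknown. The plan determines $p$, and it determines the manifold up to isometry. It determines $T$ unless $p=2$ and the manifold carries a nonconstant function that is quadratic along every geodesic. Such functions form a Jordan algebra, their gradient flows generate all solutions, and the solution set is parametrized by the product of a vector space and a symmetric cone. The cones that occur are exactly those with no exceptional factor.

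## 1 Introduction

**Inverse optimal transport.** Let $\hat\pi$ be an observed coupling on $X\times Y$. Inverse OT seeks a cost $c$ for which $\hat\pi$ is the entropic optimal plan. Adding a function of $x$ or a function of $y$ to $c$ does not change the plan, so some restriction on $c$ is needed. Ma et al. (2020, Section 4.1) showed in the discrete case that it is enough to require $c$ to be symmetric with zero diagonal.

**Motivation.** Symmetry only makes sense after $Y$ has been identified with $X$. When the two sides are different populations, or are measured in different coordinates, this identification is itself unknown.

The issue appears in an experiment of Ma et al. (2020, Section 5.3). They fit the family $(x-\alpha y)^p$ to data generated by $|x-2y|^2$, obtain a different cost with nearly the same plan, and regard this as a generic difficulty for asymmetric costs. Yet their cost is symmetric after the relabeling $y\mapsto 2y$. Moreover, $|x-2y|^2$ and $2|x-y|^2$ have exactly the same plans. This leads to our question:

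*If a cost is symmetric under an unknown correspondence between source and target, when does the plan reveal that correspondence, and what are the alternatives when it does not?*

**Approach.** On a compact space, two competing correspondences differ by a map that is an isometry of an auxiliary metric and that strictly decreases a potential wherever it moves a point. Recurrence forces this map to be the identity.

On a Riemannian manifold, we compare the eikonal equations of two competing costs. Unless the correspondences agree, the exponent must be $2$, and the difference of the dual potentials is quadratic along geodesics. We determine the algebraic structure of such functions and show that each of them generates a solution.

**Novelty and contributions.**

- On compact spaces, one plan determines *both the symmetric cost and the correspondence* (Theorem 5).
- For powers of a Riemannian distance, the plan determines the exponent. If $p\neq2$, it also determines the metric and the correspondence wherever source and target overlap (Theorem 6).
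- For $p=2$ and full overlap, we give *all solutions explicitly* (Theorem 7 and Corollary 8). There is only one if the volume is finite or the Ricci curvature is negative (Corollary 9).
- We determine *exactly which symmetric cones occur* as solution sets (Theorem 10). In particular, non-uniqueness is not confined to manifolds with a flat factor.

All results concern the exact plan. We do not study sampling error.

**Organization.** Section 2 reviews related work. Section 3 formulates the problem and studies geodesically quadratic functions. Section 4 characterizes the solutions, Section 5 gives examples, and Section 6 concludes. Appendix A contains the construction behind Theorem 10.

## 2 Related Work

**Cost Learning for OT.** The class of costs with a given entropic plan is described by Ma et al. (2020) and Chiu et al. (2022). Bao et al. (2025) invert the forward map explicitly on symmetric matrices with zero diagonal, also for Bregman regularizers. Bao et al. (2026) describe the solution set for several observed plans under a convex constraint on the cost. Identifiability without regularization is studied by González-Sanz et al. (2024) and Peyré et al. (2026). To our knowledge, existing uniqueness results based on symmetry take the correspondence as given. When it is unknown, the admissible costs no longer form a convex set.

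**Riemannian Metric Recovery.** Zhai and Zhang (2025) recover a metric on a closed manifold, up to scale, from the unregularized quadratic transport maps between all pairs of smooth densities. Lassas and Saksala (2019) recover a manifold from differences of distance functions. Neither setting involves an unknown exponent or an unknown map between source and target. The cross-difference of a cost, which is what an entropic plan reveals, underlies the geometry of Kim and McCann (2010).

**Representation Learning.** For inner-product models, it is known that a pair of encoders is determined only up to linear maps (Roeder et al., 2021). Our flat case, Example 1, is an instance of this familiar ambiguity. Syrota et al. (2026) study when two latent spaces can be aligned from unpaired data, whereas we observe a coupling.

**Jordan Algebras.** We use the theory of Jordan, von Neumann and Wigner (1934) and Albert (1934); see also Faraut and Korányi (1994). The closest geometric precedent is Mendes and Radeschi (2016). They show that the basic quadratic polynomials of a singular Riemannian foliation of Euclidean space form a Jordan algebra under the inner product of gradients. We use the same product on an arbitrary complete manifold, where closure and the Jordan identity need different proofs. The form in Appendix A is modeled on the Casimir element of the Tits–Kantor–Koecher Lie algebra, and the simplest resulting metric is a Cheeger deformation of the plane (Cheeger, 1973).

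## 3 Proposed Framework

### 3.1 Preliminaries on Entropy Regularized OT

We absorb the regularization weight into the cost. Suppose that $\hat\pi$ has a positive density $\rho$ with respect to a product reference measure. We say that $c$ *explains* $\hat\pi$ if

$$\rho(x,y)=e^{\alpha(x)+\beta(y)-c(x,y)}\tag{1}$$

for all $(x,y)$ and some real functions $\alpha,\beta$. This is the optimality condition of entropic OT. We take it as the definition, so that no integrability assumptions are needed, as in the cyclical invariance of Bernton et al. (2022).

**Definition 1.** Two costs are *equivalent*, written $\tilde c\sim c$, if $\tilde c(x,y)=c(x,y)+a(x)+b(y)$ for some functions $a,b$.

If $c$ explains $\hat\pi$, then $\tilde c$ explains $\hat\pi$ if and only if $\tilde c\sim c$. In particular, observing further plans cannot separate equivalent costs. Equivalent costs have the same cross-difference

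$$\Delta c(x,x';y,y')=c(x,y)+c(x',y')-c(x,y')-c(x',y).$$

For a symmetric function $s$ with zero diagonal,

$$\Delta s(x,z;x,z)=-2s(x,z).\tag{2}$$

This is why uniqueness holds when the correspondence is known.

### 3.2 Inverse OT with Unknown Correspondence

**Definition 2.** (i) Let $X$ be a topological space. A *symmetric model* is a pair $(s,T)$, where $T:Y\to X$ is a bijection and $s:X\times X\to[0,\infty)$ is continuous, symmetric, and zero exactly on the diagonal. Its cost is $s(x,Ty)$.

(ii) Let $X$ be a smooth manifold of positive dimension and $Y$ a topological space. A *Riemannian model* is a tuple $(M,g,p,T)$ in which

- $(M,g)$ is a complete connected smooth Riemannian manifold containing $X$ as an open submanifold;
- $p>0$;
- $T$ is a homeomorphism from $Y$ onto an open subset of $M$, and the *overlap* $U=X\cap T(Y)$ is nonempty.

Its cost is $d_g(x,Ty)^p/p$. The model is *full* if $X=M=T(Y)$.

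Any positive factor in front of the cost can be absorbed into $g$. Given one model that explains $\hat\pi$, our task is to find all others.

### 3.3 Geodesically Quadratic Functions and Their Algebra

A smooth function on a Riemannian manifold is *geodesically quadratic* if its restriction to every geodesic is a polynomial of degree at most two.

In this subsection $M$ is complete and connected, and $r$ is the distance to a fixed point. Let $\mathcal Q$ be the space of geodesically quadratic functions, and let $\mathcal A\subset\mathcal Q$ consist of those with zero Hessian. We write $K_F=\nabla\nabla F$ for the Hessian endomorphism and set

$$F\bullet G=\tfrac12\langle\nabla F,\nabla G\rangle,\qquad\text{so that}\qquad\nabla(F\bullet G)=\tfrac12(K_F\nabla G+K_G\nabla F).\tag{3}$$

For symmetric matrices, $A\bullet B=(AB+BA)/2$.

A *Jordan algebra* is a commutative algebra in which multiplication by $F$ commutes with multiplication by $F\bullet F$, for every $F$. It is *formally real* if a sum of squares vanishes only when all its terms do. We use the fact that a finite-dimensional formally real Jordan algebra has a unit (Jordan et al., 1934). The interior of its set of squares is its *symmetric cone*.

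**Lemma 3.** *The following statements hold for $F\in\mathcal Q$.*

*(i) For all $x\in M$ and $v\in T_xM$,*

$$F(\exp_xv)=F(x)+\langle\nabla F(x),v\rangle+\tfrac12\langle K_F(x)v,v\rangle.\tag{4}$$

*In particular, $\mathcal Q$ is finite-dimensional.*

*(ii) $(\mathcal Q,\bullet)$ is a Jordan algebra, and for every tangent vector $w$,*

$$\langle K_{F\bullet F}w,w\rangle=|K_Fw|^2+\tfrac13\langle R(w,\nabla F)\nabla F,w\rangle.\tag{5}$$

*(iii) $|\nabla F|=O(1+r)$, so the flow of $\nabla F$ is complete. If $|F|=O(1+r)$, then $F\in\mathcal A$.*

**Proof.** (i) This is Taylor's formula along a geodesic. Since $\exp_x$ is onto, $F$ is determined by its 2-jet at $x$.

(ii) Regard functions on $M$ as functions on $T^*M$, and let $D$ be differentiation along the geodesic flow. Then $F\in\mathcal Q$ if and only if $D^3F=0$. The operator $D$ is a derivation of the Poisson bracket, and $\{DF,F\}=\pm|\nabla F|^2$. For $F\in\mathcal Q$,

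$$D^3\{DF,F\}=\{D^4F,F\}+3\{D^3F,DF\}+3\{D^2F,D^2F\}+\{DF,D^3F\}=0.$$

Hence $F\bullet F\in\mathcal Q$, and polarization shows that $\mathcal Q$ is closed under $\bullet$.

Put $K=K_F$ and $n=\nabla F$. Polarizing $\langle(\nabla_vK)v,v\rangle=0$ and using the Ricci identity give, respectively,

$$\langle(\nabla_uK)w,w\rangle+2\langle(\nabla_wK)u,w\rangle=0,$$

$$\langle(\nabla_wK)u,w\rangle-\langle(\nabla_uK)w,w\rangle=\langle R(w,u)n,w\rangle.$$

Adding these equations yields

$$\langle(\nabla_wK)u,w\rangle=\tfrac13\langle R(w,u)n,w\rangle.\tag{6}$$

Since $\nabla(F\bullet F)=Kn$, the choice $u=n$ proves (5). The choice $w=n$ gives $(\nabla_nK)n=0$, and therefore

$$[n,Kn]=(\nabla_nK)n+K^2n-K^2n=0.$$

Multiplication by $F$ and by $F\bullet F$ is differentiation along $n/2$ and $Kn/2$, so these two operators commute.

(iii) By (4), every element of $\mathcal Q$ is $O(1+r^2)$. Apply this to $F\bullet F$. For the last claim, a polynomial of at most linear growth has degree at most one. ∎

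**Theorem 4.** *There is a point $o\in M$ such that*

$$\mathcal Q=\mathcal A\oplus\mathcal J,\qquad\mathcal J=\{F\in\mathcal Q:F(o)=0,\ \nabla F(o)=0\}.$$

*Write $w_F=\nabla F(o)$ and $H_F=K_F(o)$. The map $F\mapsto(w_F,H_F)$ has the constants as its kernel, and*

$$w_{F\bullet G}=\tfrac12(H_Fw_G+H_Gw_F),\qquad H_{F\bullet G}=H_F\bullet H_G.\tag{7}$$

*In particular, $\mathcal J$ is isomorphic to a Jordan algebra of real symmetric matrices. It has a unit $e\ge0$.*

**Proof.** If $\ell\in\mathcal A$, then $|\nabla\ell|$ is constant. By Lemma 3(iii), $F\bullet\ell\in\mathcal A$ for every $F\in\mathcal Q$. Thus $\mathcal A$ is an ideal.

Suppose that $\sum_iF_i\bullet F_i\in\mathcal A$. This function is nonnegative and affine along complete geodesics, so it is constant. Each $\nabla F_i$ is then bounded, and $F_i\in\mathcal A$. Hence $\mathcal Q/\mathcal A$ is formally real and has a unit.

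Let $u\in\mathcal Q$ represent this unit, with $u=0$ if $\mathcal Q=\mathcal A$. The function $u\bullet u\ge0$ also represents it. A nonnegative quadratic polynomial attains its minimum, so by (4) the function $u\bullet u$ attains its minimum at some point $o$. Set

$$e=u\bullet u-(u\bullet u)(o)\in\mathcal J.$$

We have $\mathcal A\cap\mathcal J=\{0\}$ by (4). Differentiating (3) at $o$ shows that $\mathcal J$ is a subalgebra on which $H_{F\bullet G}=H_F\bullet H_G$. For $F\in\mathcal J$, the difference $F-e\bullet F$ lies in $\mathcal A\cap\mathcal J$. So $e$ is a unit of $\mathcal J$, and $P=H_e$ satisfies $P^2=P$.

Now let $F\in\mathcal Q$ and put $\ell=F-e\bullet F\in\mathcal A$. By (3), $w_\ell=(I-P/2)w_F$, and so $w_F=(I+P)w_\ell$. The function $\ell+2e\bullet\ell\in\mathcal A$ has this same gradient at $o$. Hence $F\in\mathcal A+\mathcal J$.

The first identity in (7) follows from (3). The second holds on $\mathcal J$, and both its sides vanish if one factor lies in the ideal $\mathcal A$. The statement about the kernel follows from (4). ∎

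## 4 Characterization of Solutions

### 4.1 Compact Case

**Theorem 5.** *Let $X$ be compact and metrizable. Two symmetric models with equivalent costs coincide.*

**Proof.** Let the models be $(s,T)$ and $(\tilde s,\tilde T)$, and put $\varphi=\tilde TT^{-1}$. There are functions $a,b$ on $X$ with

$$\tilde s(x,\varphi z)=s(x,z)+a(x)+b(z)\qquad(x,z\in X).\tag{8}$$

Fixing $z$ shows that $a$ is continuous. Evaluate (8) at $(x,x)$ and at $(\varphi x,x)$ and subtract. This gives

$$a(x)-a(\varphi x)=\tilde s(x,\varphi x)+s(x,\varphi x)\ge0.\tag{9}$$

Define

$$\delta(x,x')=\operatorname{osc}_{z\in X}\,[\tilde s(x,z)-\tilde s(x',z)],$$

where $\operatorname{osc}=\sup-\inf$. This is a continuous pseudometric. Taking $z=x$ and $z=x'$ shows that $\delta\ge2\tilde s$. By compactness, $\delta$ is a metric inducing the topology of $X$.

Exchanging $x$ and $z$ in (8) shows that $\tilde s(\varphi x,z)\sim\tilde s(x,\varphi z)$. Since $\varphi$ is onto,

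$$\delta(\varphi x,\varphi x')=\operatorname{osc}_z[\tilde s(x,\varphi z)-\tilde s(x',\varphi z)]=\delta(x,x').$$

Thus $\varphi$ is an isometry of a compact metric space. For each $x$, some subsequence $\varphi^{m_j}x$ converges, and then $\varphi^{n_j}x\to x$ with $n_j=m_{j+1}-m_j\ge1$. Summing (9) along the orbit gives

$$s(x,\varphi x)\le a(x)-a(\varphi^{n_j}x)\longrightarrow0.$$

Hence $\varphi$ is the identity, and $\tilde s=s$ by (2). ∎

For finite $X$ the recovery is explicit. By (1), $T$ is the unique bijection maximizing $\sum_y\log\rho(Ty,y)$, which is a linear assignment problem. Then $s$ is read off from (2).

### 4.2 Riemannian Case

**Local rigidity.** We first allow an arbitrary overlap. Let $(M,g,p,T)$ and $(\tilde M,\tilde g,\tilde p,\tilde T)$ be Riemannian models whose costs satisfy

$$\tilde c(x,y)=c(x,y)+a(x)+b(y).\tag{10}$$

On the overlap $U$ of the first model, define $\varphi=\tilde TT^{-1}:U\to\tilde M$ and $B=b\circ T^{-1}$. We write $v^\flat=g(v,\cdot)$. The symbols $|\cdot|_\sim$ and $\langle\cdot,\cdot\rangle_\sim$ refer to $\tilde g$ and its dual metric.

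**Theorem 6.** *Under (10), $p=\tilde p$, and the following statements hold.*

*(i) If $p\ne2$, then $\varphi=\mathrm{id}$ and $\tilde g=g$ on $U$.*

*(ii) If $p=2$, then $B$ is geodesically quadratic on $(U,g)$. For $x\in U$ and $v\in T_xX$,*

$$\begin{gathered}\langle K_Bv,v\rangle=|v^\flat|_\sim^2-|v|^2,\qquad dB_x(v)=-\langle v^\flat,da_x\rangle_\sim,\\ \varphi(x)=\widetilde{\exp}_x(-\tilde g^{-1}da_x).\end{gathered}\tag{11}$$

*In particular, $B$ determines $\tilde g$ and $\varphi$ on $U$. If $B$ is locally constant, then $\varphi=\mathrm{id}$ and $\tilde g=g$ on $U$.*

**Proof.** For $x\in X$, let $Y_x$ be the set of $y$ such that, in each model, the image of $y$ is neither $x$ nor a cut point of $x$. Cut loci are closed and nowhere dense, so $Y_x$ is open and dense. For $y\in Y_x$, both costs are smooth in the first variable near $x$. Hence $a$ is smooth. The function $B$ is continuous, and $\varphi$ is continuous and injective.

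If $\varphi=\mathrm{id}$, then (2) gives $d^p/p=\tilde d^{\tilde p}/\tilde p$ on $U\times U$. Letting two points approach each other yields $p=\tilde p$ and $g=\tilde g$ on $U$.

*The case $p<2$.* Suppose that $z=\varphi(x_0)\ne x_0$, and put $y=T^{-1}x_0$. We use the standard upper barrier for a distance function. Choose $m\ne x_0$ close to $x_0$ on a minimizing $\tilde g$-geodesic from $x_0$ to $z$. The function

$$x\mapsto\big(\tilde d(x,m)+\tilde d(m,z)\big)^{\tilde p}/\tilde p$$

is smooth near $x_0$ and bounds $\tilde c(x,y)$ from above, with equality at $x_0$.

By (10), $d(x,x_0)^p/p$ is then bounded above by a smooth function that vanishes at $x_0$. That function has a local minimum at $x_0$, so it is $O(d(x,x_0)^2)$. This contradicts $p<2$.

Hence $p<2$ implies $\varphi=\mathrm{id}$ and $p=\tilde p$. Exchanging the models shows that $\tilde p<2$ also implies $p=\tilde p$. From now on we assume $p,\tilde p\ge2$.

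*The first-order relation.* Fix $x\in U$. For small $v\in T_xX$, put

$$y=T^{-1}\exp_xv,\qquad\xi(v)=|v|^{p-2}v^\flat-da_x.$$

If $y\in Y_x$, differentiating (10) in $x$ gives $-d_x\tilde c(x,y)=\xi(v)$. The minimizing $\tilde g$-geodesic from $x$ to $\tilde Ty$, parametrized on $[0,1]$, therefore has initial velocity $\Lambda(\xi(v))$, where

$$\Lambda(\xi)=|\xi|_\sim^{(2-\tilde p)/(\tilde p-1)}\,\tilde g^{-1}\xi,\qquad\Lambda(0)=0.$$

The map $\Lambda$ is continuous, and smooth away from $0$. By density and continuity, for all small $v$,

$$\varphi(\exp_xv)=\widetilde{\exp}_x\Lambda(\xi(v)),\qquad\tilde d\big(x,\varphi(\exp_xv)\big)=|\Lambda(\xi(v))|_\sim.\tag{12}$$

*The case $p>2$.* Suppose that $\varphi(x)\ne x$. Then $da_x\neq0$, by (12) at $v=0$. Since $\xi$ has zero derivative at $v=0$, (12) shows that $\varphi$ is differentiable at $x$ with zero derivative. Thus $\varphi$ is locally constant on the open set $\{x:\varphi(x)\ne x\}$. Injectivity forces this set to be empty.

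Hence $p>2$ implies $\varphi=\mathrm{id}$ and $p=\tilde p$. By symmetry, $\tilde p>2$ also implies $p=\tilde p$. This proves the equality of exponents and (i).

*The case $p=\tilde p=2$.* Substituting (12) into (10) gives

$$B(\exp_xv)=\tfrac12|v^\flat-da_x|_\sim^2-\tfrac12|v|^2-a(x).$$

So $B$ is a quadratic polynomial in normal coordinates at every point of $U$. It is therefore smooth and geodesically quadratic. Comparing coefficients, and setting $v=0$ in (12), gives (11). The three identities in (11) determine $\tilde g$, $da$ and $\varphi$ in turn. ∎

**All solutions for full models.** By Theorem 6, a full model with $p\ne2$ is the only full model with an equivalent cost. The next theorem settles the case $p=2$.

**Theorem 7.** *Let $(X,g,2,T)$ be a full model. For $G\in\mathcal Q$, let $\Phi_t^G$ be the flow of $\nabla G$. Then*

$$G\longmapsto\big(X,\ (\Phi^G_{-1/2})^*g,\ 2,\ \Phi^G_1\circ T\big)\tag{13}$$

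*is a bijection from $\mathcal Q/\mathbb R$ onto the set of all full models with an equivalent cost.*

**Proof.** Let $\mathcal S$ be this set of models. With $o$ as in Theorem 4, put

$$\mathcal B=\{B\in\mathcal Q/\mathbb R:\ I+H_B\succ0\}.$$

The function $b$ in (10) is unique up to a constant. By Theorem 6(ii), sending a model to its function $B$ defines an injection $\mathcal S\to\mathcal B$. It suffices to show that (13) takes values in $\mathcal S$ and that the composite $\mathcal Q/\mathbb R\to\mathcal B$ is bijective.

Fix $G\in\mathcal Q$ and $x,z\in X$, and write $\Phi_t=\Phi^G_t$. The function

$$f(t)=\tfrac12d(\Phi_tx,\Phi_{-t}z)^2$$

is locally Lipschitz. Let $t$ be a point of differentiability, let $\gamma:[0,1]\to X$ be a minimizing geodesic from $\Phi_tx$ to $\Phi_{-t}z$, and put $h=G\circ\gamma$.

Take a smooth variation of $\gamma$ whose endpoints follow the two flows. Its energy bounds $f$ from above and touches it at $t$. The first variation formula therefore gives $f'(t)=-h'(0)-h'(1)$. Since $h$ is quadratic, $h'(0)+h'(1)=2h(1)-2h(0)$. Hence, for almost every $t$,

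$$f'(t)=2G(\Phi_tx)-2G(\Phi_{-t}z).$$

Integrating from $0$ to $-1/2$ gives

$$\tfrac12d(\Phi_{-1/2}x,\Phi_{1/2}z)^2=\tfrac12d(x,z)^2-\int_0^1G(\Phi_{-s/2}x)\,ds+\int_0^1G(\Phi_{s/2}z)\,ds.\tag{14}$$

For $z=Ty$, the left side is the cost of the model (13). So this model belongs to $\mathcal S$, and its function $B$ is the last integral in (14).

Multiplication by $G$ is differentiation along $\nabla G/2$, and it preserves the finite-dimensional space $\mathcal Q$. Writing $G^{j+1}=G\bullet G^j$ and $G^1=G$, we obtain

$$G\circ\Phi_{s/2}=\sum_{j\ge0}\frac{s^j}{j!}G^{j+1},\qquad B=\sum_{j\ge1}\frac{G^j}{j!}.$$

By (7), the pair associated with $G^j$ is $(H_G^{j-1}w_G,H_G^j)$. Thus

$$H_B=\exp(H_G)-I,\qquad w_B=\psi(H_G)w_G,\qquad\psi(t)=\frac{\exp(t)-1}{t}>0,\tag{15}$$

where $\psi(0)=1$. The pair $(w_B,H_B)$ determines $(w_G,H_G)$, so the composite is injective.

Given $B\in\mathcal B$, choose a polynomial $q(t)=\sum_jq_jt^j$ that agrees with $\log(1+t)/t$ on the spectrum of $H_B$, taking the value $1$ at $t=0$. The function $G=\sum_jq_jB^{j+1}\in\mathcal Q$ has

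$$H_G=\log(I+H_B),\qquad w_G=q(H_B)w_B.$$

These satisfy (15), so the composite is surjective. ∎

**Corollary 8.** *Suppose that $\hat\pi$ is explained by a full model $(X,g,p,T)$.*

*(i) All full models explaining $\hat\pi$ have the same exponent and isometric metrics.*

*(ii) There is only one such model if and only if $p\neq2$ or $\mathcal Q=\mathbb R$.*

*(iii) For $p=2$, the models are parametrized by $\mathbb R^k\times\Omega$, where $k=\dim\mathcal A-1$ and $\Omega$ is the symmetric cone of $\mathcal J$.*

**Proof.** Statements (i) and (ii) follow from Theorems 6 and 7. For (iii), the proof of Theorem 7 identifies the models with $\mathcal B$. By Theorem 4, $w_B$ ranges over a space of dimension $k$, while $H_B$ ranges independently over the matrices in the image of $\mathcal J$ that satisfy $I+H_B\succ0$. This image has unit $P=H_e$, so its elements satisfy $H=PHP$. The inequality therefore says that $P+H_B$ is positive definite on the range of $P$, that is, $P+H_B\in\Omega$. ∎

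**Corollary 9.** *If a full model is not unique, then $X$ carries a nonconstant convex function $F$ such that every plane containing a nonzero vector $\nabla F$ has nonnegative sectional curvature. A full model is unique if $g$ has negative Ricci curvature or finite volume.*

**Proof.** Non-uniqueness gives $\mathcal Q\ne\mathbb R$. If $\mathcal A\neq\mathbb R$, take a nonconstant $F\in\mathcal A$. The relevant curvatures vanish because $\nabla F$ is parallel.

Otherwise take $F=e\neq0$. Along a unit-speed geodesic, $e$ is a nonnegative quadratic polynomial $h$ with $(h')^2\le|\nabla e|^2=2h$. Comparing leading coefficients gives $0\le h''\le1$, so $0\preceq K_e\preceq I$. Since $e\bullet e=e$, (5) yields

$$\langle R(w,\nabla e)\nabla e,w\rangle=3\langle(K_e-K_e^2)w,w\rangle\ge0.$$

This proves the first claim and rules out negative Ricci curvature.

If the volume is finite, almost every unit vector is recurrent under the geodesic flow. Any $F\in\mathcal Q$ is constant along a recurrent geodesic, so $dF=0$. ∎

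## 5 Examples

**Example 1 (Euclidean space).** On $\mathbb R^d$, the space $\mathcal Q$ consists of the polynomials of degree at most two. By Theorem 7, the full models equivalent to $|x-y|^2/2$ are exactly those with costs

$$\tfrac12(x-Sy-w)^\top S^{-1}(x-Sy-w),\qquad S=S^\top\succ0,\quad w\in\mathbb R^d.$$

The ambiguity between $|x-2y|^2$ and $2|x-y|^2$ belongs to this family. For $p\neq2$, Theorem 6 excludes any such ambiguity, even if source and target are bounded open sets that only partly overlap.

**Example 2 (Spheres and hyperbolic spaces).** In dimension at least two, a geodesically quadratic function on an open subset of either space is locally constant. Indeed, it is a polynomial in normal coordinates near any point $x$. So it extends analytically to the whole hyperbolic space, or to the sphere minus $-x$, and the extension is still geodesically quadratic.

In the first case, Corollaries 8 and 9 show that it is constant. In the second, it is periodic, hence constant, along every great circle avoiding $-x$. By Theorem 6, the plan determines the metric and the correspondence on the overlap for every $p>0$.

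Non-uniqueness nevertheless occurs without any Euclidean factor, and the only restriction on $\mathcal J$ is the one in Theorem 4.

**Theorem 10.** *Let $J$ be a Jordan algebra of real symmetric $n\times n$ matrices that contains $I$. There is a complete real-analytic metric on $\mathbb R^{2n^2}$ for which $\mathcal A=\mathbb R$ and $\mathcal J\cong J$.*

The proof is in Appendix A. A finite-dimensional formally real Jordan algebra can be represented by real symmetric matrices if and only if it has no summand isomorphic to the $3\times3$ octonionic Hermitian matrices (Jordan et al., 1934; Albert, 1934). Thus the cones in Corollary 8 are exactly the products of Lorentz cones and cones of positive definite real, complex or quaternionic matrices. Each of them occurs with $k=0$.

**Example 3 (A positively curved surface).** For $n=1$, the construction gives the metric

$$g=dr^2+\frac{r^2}{1+\kappa r^2}\,d\theta^2,\qquad\kappa=\tfrac12,$$

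on $\mathbb R^2$. Its curvature is $3\kappa/(1+\kappa r^2)^2>0$, and $\mathcal Q=\operatorname{span}\{1,r^2\}$. The full models equivalent to $d_g(x,y)^2/2$ are exactly

$$\tilde Ty=ty,\qquad\tilde g=\frac1t\Big(dr^2+\frac{r^2}{1+\kappa r^2/t}\,d\theta^2\Big),\qquad t>0.$$

## 6 Conclusion

We studied inverse OT for costs that are symmetric under an unknown correspondence. On compact spaces, the correspondence need not be supplied, because the plan determines it. For full Riemannian models, the plan always determines the exponent and the isometry type of the manifold. The remaining ambiguity occurs only for the quadratic cost and is described completely by a Jordan algebra. For partial overlaps, our uniqueness statements concern the overlap itself, and we leave open what is determined outside it.

## Appendix A. Metrics with a Prescribed Jordan Algebra

Put $m=2n^2$ and identify $\mathbb R^m$ with the $n\times2n$ matrices. Let $J$ act by left multiplication, so that it becomes a Jordan algebra of symmetric $m\times m$ matrices containing $I$. We call $x\in\mathbb R^m$ *regular* if it has rank $n$ as a matrix. In the formulas below, $x$ and $\xi$ are column vectors, and $m\times m$ matrices carry the Frobenius inner product.

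Let $E$ be the orthogonal projection onto $J$, and let $E'$ be the orthogonal projection onto the span of $[J,J]$. Write

$$x\odot\xi=\tfrac12(x\xi^\top+\xi x^\top),\qquad x\wedge\xi=\tfrac12(x\xi^\top-\xi x^\top),$$

and define

$$C(x,\xi)=\langle E(xx^\top),E(\xi\xi^\top)\rangle-|E(x\odot\xi)|^2+|E'(x\wedge\xi)|^2.$$

This polynomial is a quadratic form in each variable, and $C(x,\xi)=C(\xi,x)$.

**Lemma 11.** *(i) $C(x,\xi+Ax)=C(x,\xi)$ for all $A\in J$.*

*(ii) $C\ge0$. If $x$ is regular, then $C(x,\xi)=0$ if and only if $\xi\in Jx$.*

**Proof.** (i) Put $N=E(xx^\top)$, $S=E(x\odot\xi)$ and $W=E'(x\wedge\xi)$. Then $C=\xi^\top N\xi-|S|^2+|W|^2$. The identity

$$[A,[A',A'']]=4(A\bullet A')\bullet A''-4(A\bullet A'')\bullet A'$$

shows that $[W,A]\in J$. The derivatives of $\xi^\top N\xi$, $|S|^2$ and $|W|^2$ with respect to $\xi$ in the direction $Ax$ are, respectively,

$$\begin{aligned}2\xi^\top NAx&=2\langle N\bullet A,S\rangle-\langle[N,A],W\rangle,\\ 2x^\top SAx&=2\langle S\bullet A,N\rangle=2\langle N\bullet A,S\rangle,\\ 2x^\top WAx&=\langle[W,A],N\rangle=\langle[N,A],W\rangle.\end{aligned}$$

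The first minus the second plus the third is zero at every $(x,\xi)$, which proves (i).

(ii) Every spectral projection $\Pi$ of $N$ is a polynomial in $N$ and so belongs to $J$. Hence $\langle N,\Pi\rangle=|\Pi x|^2$. This is nonnegative, and it is positive if $x$ is regular and $\Pi\ne0$. So $N\succeq0$, with $N\succ0$ for regular $x$.

By (i), we may replace $\xi$ with its component orthogonal to $Jx$. Then $S=0$ and $C=\xi^\top N\xi+|W|^2$, which proves both claims. ∎

**Proof of Theorem 10.** Define a real-analytic metric $g$ on $\mathbb R^m$ by its dual norm,

$$|\xi|_g^2=|\xi|^2+C(x,\xi).$$

By Lemma 11, $C(x,\cdot)$ attains its minimum $0$ at $\xi=x$. So for $x\neq0$, the $g$-gradient of the Euclidean norm $|x|$ is $x/|x|$, and it has unit length. Thus $|x|$ is a proper 1-Lipschitz function, and $g$ is complete. Integral curves of a unit gradient field are geodesics, so $\exp_0$ is the identity map.

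For $A\in J$, put $F_A(x)=x^\top Ax/2$. Lemma 11(i) says that $\{C,F_A\}=0$. By the symmetry of $C$ and the fact that $I\in J$, we also have $C(x+t\xi,\xi)=C(x,\xi)$. This says that $\{C,|\xi|^2\}=0$.

By the Jacobi identity, $C$ commutes with all iterated brackets of $F_A$ and $|\xi|^2$. The derivatives of $F_A$ along the geodesic flow of $g$ are therefore the Euclidean ones, namely $\xi^\top Ax$, $\xi^\top A\xi$ and $0$. Hence $F_A\in\mathcal Q$.

Conversely, let $F\in\mathcal Q$. By (4) at the origin, $F(x)=\tfrac12x^\top Zx+w^\top x+F(0)$ for a symmetric matrix $Z$ and a vector $w$. The function

$$2F\bullet F=|Zx+w|^2+C(x,Zx+w)$$

lies in $\mathcal Q$, so it too has degree at most two. Its quartic part $C(x,Zx)$ must vanish. By Lemma 11(ii), for each regular $x$ there is a unique $A(x)\in J$ with $Zx=A(x)x$.

Call $x,x'$ *complementary* if their $2n$ rows are linearly independent. For such a pair, $x+x'$ is regular and

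$$\big(A(x)-A(x+x')\big)x+\big(A(x')-A(x+x')\big)x'=0.$$

Independence of the rows gives $A(x)=A(x')$. Any two regular matrices have a common complement, so $A(x)$ is constant and $Z\in J$.

It follows that $\ell(x)=w^\top x$ lies in $\mathcal Q$. It has linear growth, so $\ell\in\mathcal A$ and $|\nabla\ell|_g^2=|w|^2+C(x,w)$ is constant. Evaluating at $x=0$ shows that $C(x,w)=0$ for all $x$. For a complementary pair we then have $w=Ax=A'x'$ with $A,A'\in J$, and independence of the rows gives $w=0$.

Hence $\mathcal Q=\mathbb R\oplus\{F_A:A\in J\}$ and $\mathcal A=\mathbb R$. Taking Hessians at the origin identifies $\mathcal J\cong\mathcal Q/\mathcal A$ with $J$. ∎

## References

A. A. Albert. On a certain algebra of quantum mechanics. *Annals of Mathematics*, 35, 1934.

C. Bao, Z. Li, and Y. Yang. Well-posedness and efficient algorithms for inverse optimal transport with Bregman regularization. arXiv:2510.03803, 2025.

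C. Bao, Z. Li, and D. Sun. Learning universal costs via multi-observation inverse optimal transport. arXiv:2609.37291, 2026.

E. Bernton, P. Ghosal, and M. Nutz. Entropic optimal transport: geometry and large deviations. *Duke Mathematical Journal*, 171, 2022.

J. Cheeger. Some examples of manifolds of nonnegative curvature. *Journal of Differential Geometry*, 8, 1973.

W.-T. Chiu, P. Wang, and P. Shafto. Discrete probabilistic inverse optimal transport. In *ICML*, 2022.

J. Faraut and A. Korányi. *Analysis on Symmetric Cones*. Oxford University Press, 1994.

A. González-Sanz, M. Groppe, and A. Munk. Nonlinear inverse optimal transport: identifiability of the transport cost from its marginals and optimal values. *SIAM Journal on Mathematical Analysis*, 56, 2024.

P. Jordan, J. von Neumann, and E. Wigner. On an algebraic generalization of the quantum mechanical formalism. *Annals of Mathematics*, 35, 1934.

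Y.-H. Kim and R. J. McCann. Continuity, curvature, and the general covariance of optimal transportation. *Journal of the European Mathematical Society*, 12, 2010.

M. Lassas and T. Saksala. Determination of a Riemannian manifold from the distance difference functions. *Asian Journal of Mathematics*, 23, 2019.

S. Ma, H. Sun, X. Ye, H. Zha, and H. Zhou. Learning cost functions for optimal transport. arXiv:2002.09650, 2020.

R. Mendes and M. Radeschi. Singular Riemannian foliations and their quadratic basic polynomials. arXiv:1611.02067, 2016.

G. Peyré, C. Poon, and O. Tron. Second-order geometry of optimal transport: cost identifiability and stability. arXiv:2604.22670, 2026.

G. Roeder, L. Metz, and D. P. Kingma. On linear identifiability of learned representations. In *ICML*, 2021.

S. Syrota, A. Lopez i Serrano, J. Franck, and S. Hauberg. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.

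J. Zhai and K. S. Zhang. An inverse problem in optimal transport on closed Riemannian manifolds. arXiv:2511.15037, 2025.
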